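# Exact limits of event-triggered and time-triggered output feedback for generic linear loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what can be achieved by choosing the transmission times of a given output feedback loop under a prescribed dwell time. We give necessary and sufficient conditions for linear time-invariant (LTI) loops with zero-order holds that satisfy a generic Lie rank condition. The conditions involve one integer $k$ and the eigenvalues of the transition matrices over finite transmission patterns. Some triggering rule stabilizes the loop if and only if some pattern has its $k$-th largest eigenvalue inside the unit circle. A rule that reads only the transmitted outputs then suffices. A schedule fixed in advance stabilizes the loop if and only if, for some pattern, the product of the $k$ largest eigenvalues is inside the unit circle. Both results cover prescribed decay rates and average inter-transmission times, and they extend locally to nonlinear loops when the intervals are bounded. As an application, every stabilizable and detectable LTI plant is stabilized, with any dwell time, by a periodic schedule and a first-order controller that uses the held input. For almost every plant, a constant output gain suffices if short intervals are allowed. The lengths of the patterns are not estimated.

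## I. Introduction

When a feedback loop is closed over a network, its transmission times become design variables. Event-triggered control selects them from the measurements [2]. If only an output is measured, relative thresholds may generate infinitely many transmissions in finite time [3]. Abdelrahim, Postoyan, Daafouz and Nešić [1] removed this obstacle by disabling the trigger for a dwell time $T$, chosen below the sampling bound of [4]. Dynamic triggers [5] and co-design methods [6] have been built on this idea.

These designs rest on sufficient conditions, and they leave three questions open. How large can the dwell time be for a given loop, if any rule is allowed? Is anything lost when the rule sees only the output? When does it do better than a well-chosen schedule that uses no measurement?

In this paper, we answer these questions for LTI loops under a Lie rank condition, which we prove to be generic. We attach an integer $k$ to the loop and to the range of admissible intervals. Event-triggered control is limited exactly by the $k$-th largest eigenvalue modulus of finite transmission patterns (Theorem 1). Time-triggered control is limited exactly by the geometric mean of the $k$ largest moduli (Theorem 2). Nothing is lost by reading only the output. On the state feedback benchmark of [1], [2], no rule improves on the dwell time of periodic sampling. On another second-order loop, output-based rules achieve every dwell time, while no fixed schedule achieves $\ln 2$.

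We then design the controller and the transmission times together. A first-order controller that uses the held input suffices for every stabilizable and detectable plant and every dwell time. A constant gain suffices for almost every plant when the dwell time is not prescribed (Theorem 3). Without sampling, generic stabilizability by a constant gain requires the number of inputs times the number of outputs to be at least the plant order [15]. The constructions in [16], [17] avoid this restriction with time-varying gains, together with delays in [17]. Here only the timing varies.

Near-optimal sampling rules are computed in [7] for state feedback, with a finite set of intervals and deadlines set by a reference trigger. We impose no reference trigger. For switched systems, feedback can outperform open-loop switching [8]. The two agree under an invariant cone condition, which our case $k=1$ parallels, and stabilizability is undecidable for general finite sets of matrices [9]. The closest result to Theorem 2 is due to Bochi and Morris [10]. They obtain a formula of the same form for the lower limit of the lower spectral radius under perturbations of the matrices. We have to attain it with the matrices of the loop itself.

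Several of our tools are classical. Closing trajectories in projective space comes from the spectral theory of bilinear systems [11], [12]. Lemma 2 is an accessibility result in the spirit of [14]. Lemma 4 is an instance of the theory of semigroups acting on flag manifolds [13]. We give direct proofs of what we use.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. The eigenvalues $\lambda_1,\dots,\lambda_n$ of a real $n\times n$ matrix $g$ are counted with multiplicity and ordered so that their moduli satisfy $\rho_1\ge\dots\ge\rho_n$. The eigenvalues of the exterior power $\wedge^k g$ are the products of $k$ eigenvalues with distinct indices. For invertible $g$, let $\mathrm{Ad}_gY:=gYg^{-1}$.

A *flag* is a chain $V_1\subset\dots\subset V_n=\mathbb R^n$ of subspaces with $\dim V_j=j$. An ordered basis $(v_1,\dots,v_n)$ defines the flag $V_j=\mathrm{span}(v_1,\dots,v_j)$.

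A triple $(A,B,C)$ is *minimal* if it is controllable and observable. A matrix is *cyclic* if its minimal and characteristic polynomials coincide.

**Lemma 1** ([18], [19]). *Let $(A,B,C)$ be minimal. There is $K$ such that $A+BKC$ is cyclic. If $A$ is cyclic, then $(A,Bv_u,v_y^TC)$ is minimal for almost all vectors $v_u,v_y$.* □

## III. Problem statement

Consider the plant and the controller

$$
\begin{aligned}
\dot x_p&=A_px_p+B_p\hat u, & y&=C_px_p,\\
\dot x_c&=A_cx_c+B_c\hat y+E_c\hat u, & u&=C_cx_c+D_c\hat y,
\end{aligned}\tag{1}
$$

where $x_p\in\mathbb R^{n_p}$, $x_c\in\mathbb R^{n_c}$, $n_c\ge0$ and $C_p\ne0$. Transmissions occur at $0=t_0<t_1<\cdots$. On $[t_i,t_{i+1})$, the held values are $\hat y=y(t_i)$ and $\hat u=C_cx_c(t_i)+D_cy(t_i)$. The linear model of [1] is the case $E_c=0$. The term $E_c\hat u$ lets the controller use the input it has sent, as an observer would.

With $x:=(x_p,x_c)\in\mathbb R^n$, we have $\dot x=Ax+Gx(t_i)$, where

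$$
A:=\begin{pmatrix}A_p&0\\0&A_c\end{pmatrix},\qquad
G:=\begin{pmatrix}B_pD_cC_p&B_pC_c\\(B_c+E_cD_c)C_p&E_cC_c\end{pmatrix}.
$$

The matrix $F:=A+G$ describes the loop without the network. It need not be Hurwitz. Between transmissions,

$$
x(t_i+h)=M(h)x(t_i),\qquad M(h):=e^{Ah}+\int_0^he^{As}ds\,G. \tag{2}
$$

All intervals $h_i:=t_i-t_{i-1}$ must lie in a given *window* $H$, which is $[T,\infty)$ or $[T,\bar T]$ with $0<T<\bar T$.

A *pattern* is a finite list $w=(h_1,\dots,h_N)\in H^N$. Its length is $N(w):=N$, its duration is $t(w):=\sum h_i$, and its matrix is $M(w):=M(h_N)\cdots M(h_1)$. We write $\rho_j(w)$ for the eigenvalue moduli of $M(w)$.

Fix a decay rate $\alpha\ge0$ and an average interval $\tau\ge0$. We use a weak and a strong form of this specification.

- A transmission sequence *meets* $(\alpha,\tau)$ from $x(0)$ if $e^{\alpha t_i}x(t_i)\to0$ and $t_i-\tau i\to\infty$. For $\alpha=\tau=0$, this just means $x(t_i)\to0$.
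- A *rule* assigns a sequence to every initial state. It *guarantees* $(\alpha,\tau)$ if there are $\alpha'>\alpha$, $\tau'>\tau$ and $c>0$ such that, for all $x(0)$, $t$ and $i$,

$$
|x(t)|\le ce^{-\alpha't}|x(0)|,\qquad t_i\ge\tau'i-c. \tag{3}
$$

Rules include static, dynamic and self-triggered mechanisms with access to the full state. A rule is *output-based* if $h_{i+1}$ is a function of $y(t_0),\dots,y(t_i)$. A *periodic schedule* repeats one pattern, whatever the initial state. Our goal is to find the pairs $(\alpha,\tau)$ that each class can achieve.

## IV. Main results

We state the assumption, define the integer $k$, and then give the two characterizations. Where $M(h)$ is invertible, let

$$X(h):=M'(h)M(h)^{-1}=A+GM(h)^{-1}.$$

**Assumption 1.** *The Lie algebra $\mathfrak g$ generated by the matrices $X(h)$, $h\in\mathbb R$, is $\mathbb R^{n\times n}$.* □

This condition does not depend on $H$. It can be checked as follows.

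**Proposition 1.** *Assumption 1 holds if $F$ is invertible and either*

*(a) $G=bc$, with $b$ a column, $c$ a row and $(A,b,c)$ minimal, or*

*(b) $A$ and $G$ have no common invariant subspace in $\mathbb C^n$ besides $0$ and $\mathbb C^n$, and $\det M$ has a simple zero in $\mathbb C$.*

*For fixed dimensions, the data in (1) for which Assumption 1 fails form a proper algebraic subset, whether or not $E_c=0$ is imposed.* □

Call $j\in\{1,\dots,n-1\}$ a *rotation index* if, for some pattern, $\lambda_j$ and $\lambda_{j+1}$ are non-real conjugates and no other eigenvalue has their modulus. Define

$$
k:=\text{the smallest } j\in\{1,\dots,n\}\text{ that is not a rotation index}. \tag{4}
$$

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(i) From each initial state, some sequence meets $(\alpha,\tau)$.*

*(ii) An output-based rule that uses finitely many interval lengths guarantees $(\alpha,\tau)$.*

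*(iii) Some pattern $w$ satisfies $t(w)>\tau N(w)$ and*

$$\rho_k(w)<e^{-\alpha t(w)}. \tag{5}$$

□

**Theorem 2.** *Under Assumption 1, the following are equivalent.*

*(i) One sequence meets $(\alpha,\tau)$ from all initial states.*

*(ii) A periodic schedule guarantees $(\alpha,\tau)$.*

*(iii) Some pattern $w$ satisfies $t(w)>\tau N(w)$ and*

$$\big(\rho_1(w)\cdots\rho_k(w)\big)^{1/k}<e^{-\alpha t(w)}. \tag{6}$$

*Moreover, if $k=n$ and $\det M$ vanishes somewhere in $H$, then $M(w)=0$ for some pattern $w$.* □

The patterns in (5) and (6) may be unstable when repeated. The point is that timing can exchange the $k$ dominant directions. A rule that knows the state moves it to the best of these directions, which gives (5). A schedule has to serve all states, so it cycles through the $k$ directions, which gives (6). The implications (i)⇒(iii) use only long truncations of solutions. For unbounded $H$, they therefore also apply to rules that eventually stop transmitting while $e^{\alpha t}x(t)\to0$.

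The two extreme values of $k$ are explicit. If $k=1$, then (5) and (6) coincide, and event-triggering achieves nothing beyond periodic schedules. Suppose instead that $k=n$, that $H$ is bounded and that $M$ is invertible on $H$. Then a stabilizing schedule exists if and only if $\min_H|\det M|<1$. A stabilizing rule exists if and only if the joint spectral radius of $\{M(h)^{-1}:h\in H\}$ exceeds one. Indeed, this radius is the supremum of the $N$-th roots of the spectral radii of products of length $N$ [20].

Near the stability limit of constant-period sampling, the comparison can be read from a single matrix and its derivative. Let $\tau_{\rm ET}$ and $\tau_{\rm TT}$ be the suprema of the values $\tau$ allowed by Theorems 1 and 2, respectively, with $\alpha=0$.

**Proposition 2.** *Let Assumption 1 hold. Suppose that $M(h_0)$ has spectral radius one, attained only by a simple eigenvalue $\lambda$ and its conjugate, and that $\eta:=\frac{d}{dh}|\lambda|>0$ at $h_0>0$. Let $H=[h_0-\delta,h_0+\delta]$ with $\delta$ small. Then $\tau_{\rm TT}=h_0+O(\delta^2)$, and the following hold.*

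*(a) If $\lambda$ is real, then $\tau_{\rm ET}=\tau_{\rm TT}$.*

*(b) Suppose that $\lambda^2\notin\mathbb R$ and $\beta:=lM'(h_0)\bar r\ne0$, where $l,r$ are left and right eigenvectors for $\lambda$ with $lr=1$. Then $\tau_{\rm ET}\ge h_0+c\delta$ for some $c>0$ independent of $\delta$.* □

**Example 1.** Consider the state feedback benchmark of [1], [2], with $A_p=\left(\begin{smallmatrix}0&1\\-2&3\end{smallmatrix}\right)$, $B_p=(0,1)^T$ and gain $[1\ \ {-4}]$. The dwell time certified in [1] is limited by $0.079$. In modal coordinates, with $q:=e^h$,

$$
M=\begin{pmatrix}4q-3&-7(q-1)\\ \tfrac32(q^2-1)&\tfrac72-\tfrac52q^2\end{pmatrix},\qquad 2\det(I+M)=q^3-11q^2+15q+3.
$$

The cubic decreases through zero at $q^*\approx1.8128$, that is, at $h^*\approx0.595$. The eigenvalues there are $-1$ and about $0.535$. Constant periods slightly below $h^*$ are therefore stabilizing.

No rule works with dwell time $h^*$. Let $\mathcal K$ be the cone generated by $(0,1)$ and $(5,4)$. The matrix $-M$ maps these vectors to $(7q-7,\frac52q^2-\frac72)$ and $(8q-13,\frac52q^2-\frac{13}2)$. Both images lie in $\mathcal K$ for $q\ge1.8$.

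Let $\ell=(-\ell_1,1)$ satisfy $\ell M(h^*)=-\ell$, so that $\ell_1\approx0.653$ and $\ell>0$ on $\mathcal K\setminus\{0\}$. The values of $\ell$ on the two images have $q$-derivatives $5q-7\ell_1$ and $5q-8\ell_1$, which are positive for $q\ge1.8$. Hence $-\ell M(h)x\ge\ell x$ for $x\in\mathcal K$ and $h\ge h^*$, and no solution from $\mathcal K\setminus\{0\}$ converges to zero. The supremum of the achievable dwell times is exactly $h^*$. □

**Example 2.** Let $\dot x_p=-2x_p+\hat u$, $y=x_p$, $\dot x_c=-x_c+\hat y$ and $u=\frac83\hat y-2x_c$. The matrix $F$ is Hurwitz, so [1] applies. With $q:=e^{-h}$,

$$
M=\begin{pmatrix}(4-q^2)/3&q^2-1\\1-q&q\end{pmatrix},\qquad \det M=1+\tfrac13q(1-q)(1-2q).
$$

This cubic has a simple negative root, and Proposition 1(b) applies. Since $\det M\ge1$ for $h\ge\ln2$, no fixed schedule stabilizes the loop with dwell time $\ln2$.

Now take $H=[T,\infty)$ with any $T>0$. The limit $M(\infty)$ is a rotation for the quadratic form $Q(x)=x_1^2-\frac43x_1x_2+x_2^2$, so $k=2$. Its angle is an irrational multiple of $\pi$, because its trace $4/3$ is not an algebraic integer.

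For $e_1=(1,0)$ and large $h$, we have $Q(M(h)e_1)=1-\frac29q+O(q^2)<1$. Hence $RM(h)e_1=\mu e_1$ with $0<\mu<1$, for some $Q$-rotation $R$. Approximating $R$ by $M(h')^m$ with $h'$ large gives a pattern with $\rho_2<1$. By Theorem 1, an output-based rule with dwell time $T$ exponentially stabilizes the loop. □

## V. Nonlinear systems

We now replace (1) by

$$
\dot x_p=f_p(x_p,\hat u),\quad y=g_p(x_p),\quad \dot x_c=f_c(x_c,\hat y,\hat u),\quad u=g_c(x_c,\hat y), \tag{7}
$$

where all maps are continuously differentiable and vanish at the origin. A rule *locally guarantees* $(\alpha,\tau)$ if (3) holds for all $x(0)$ near the origin.

**Corollary 1.** *Let $H$ be bounded, and let the linearization of (7) satisfy $C_p\ne0$ and Assumption 1. Some rule locally guarantees $(\alpha,\tau)$ if and only if the linearization satisfies Theorem 1(iii). The rule can then be chosen output-based. A fixed sequence locally guarantees $(\alpha,\tau)$ if and only if the linearization satisfies Theorem 2(iii).* □

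## VI. Static and first-order controllers

So far the controller was given. When it is free, we can choose it so that $k=n$ and then use the last part of Theorem 2.

**Theorem 3.** *Let $(A_p,B_p,C_p)$ be stabilizable and detectable.*

*(a) For every window $H$, there are a controller as in (1) with $n_c=1$ and a periodic schedule with intervals in $H$ that make the loop exponentially stable.*

*(b) Suppose that $C_pB_p\ne0$ and that a minimal realization of the plant has a cyclic state matrix. Then there are a constant gain $\hat u=D_c\hat y$ and a periodic schedule that make the loop exponentially stable.*

*In both cases, if the plant is minimal, the schedule can be chosen to bring every initial state to zero in one period.* □

The cyclicity condition holds if the plant has one input, or one output, or distinct eigenvalues. Part (b) thus covers almost every plant, of any order and with any zeros. Its window is chosen together with the gain. By linearization of the map over one period, both parts give local exponential stabilization of the plant in (7) whenever its linearization satisfies the hypotheses.

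**Example 3.** For the plant $(s-1)/((s-2)(s+1))$, the continuous feedback $u=-\kappa y$ gives the polynomial $s^2+(\kappa-1)s-(\kappa+2)$, which is never Hurwitz. By Theorem 3(b), a constant gain with suitable sampling achieves a deadbeat response.

The order in Theorem 3(a) cannot be lowered in general. Consider $\ddot y=-\kappa\hat y$. If $\kappa>0$, then $\dot y^2+\kappa y^2$ increases by $\kappa(y(t_{i+1})-y(t_i))^2$ over each interval. If $\kappa\le0$, the solution from $(y,\dot y)=(0,1)$ keeps $\dot y\ge1$. Hence no constant gain stabilizes the double integrator under any rule. □

## VII. Conclusion

For generic LTI loops, we have characterized the dwell times, decay rates and average intervals achievable by event-triggered and by time-triggered control. The gap between the two is the gap between the $k$-th eigenvalue modulus and the geometric mean of the first $k$. The same analysis shows that timing can replace all but one state of a stabilizing controller.

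The conditions range over all finite patterns, so they are not a terminating test in general. We have not bounded the pattern lengths or the overshoot $c$ in (3), and both may be large.

## Appendix

**Proof of Proposition 1.** Note that $X(0)=F$ and $X'(0)=-GF$ belong to $\mathfrak g$.

(a) We have $X(h)-F=b\,c(M(h)^{-1}-I)$. We first show that the rows $c(M(h)^{-1}-I)$ span all rows. Suppose that they annihilate $x$, and let $z(h):=M(h)^{-1}x$ for small $h$. Then $cz(h)=cx$, and (2) gives

$$z(h)=e^{-Ah}x-\int_0^he^{-As}ds\;bcx.$$

Hence $0=cz'(h)=-ce^{-Ah}Fx$. Observability gives $Fx=0$, so $x=0$.

Thus $b$ belongs to the space of vectors $v$ such that $v\phi\in\mathfrak g$ for every row $\phi$. This space is $F$-invariant, since $(Fv)\phi=[F,v\phi]+v(\phi F)$. It equals $\mathbb R^n$ because $(F,b)$ is controllable.

(b) We work in the complexification of $\mathfrak g$. Any subspace invariant under it is invariant under $F$, $F^{-1}$, $G$ and $A$, and is therefore trivial.

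By analytic continuation, $\mathfrak g$ contains the residue of $X$ at the simple zero $h_0$, namely $\Pi=M'(h_0)\,\mathrm{adj}M(h_0)/(\det M)'(h_0)$. This matrix has rank at most one and trace one, so $\Pi=v\phi$ with $\phi v=1$. For $Y\in\mathfrak g$,

$$Y\Pi=\tfrac12\big([\Pi,[\Pi,Y]]-[\Pi,Y]\big)+(\phi Yv)\Pi\in\mathfrak g.$$

If $u\phi\in\mathfrak g$, then $(Yu)\phi=[Y,u\phi]\Pi+(\phi Yv)u\phi\in\mathfrak g$. The space of such $u$ is invariant and contains $v$, so it is $\mathbb C^n$. By transposition, $v\psi\in\mathfrak g$ for every row $\psi$. Finally, $u\psi=[u\phi,v\psi]+(\psi u)\Pi\in\mathfrak g$ for all $u,\psi$.

For genericity, note that $\mathfrak g$ is generated by the Taylor coefficients of $X$ at zero, which are polynomials in the data. The exceptional set is therefore algebraic, and one example with $E_c=0$ suffices. We use a single input and a single output. For $n_c=0$, apply (a).

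For $n_c\ge1$, take $D_c=0$ and minimal triples $(A_p,b_p,c_p)$ and $(A_c,b_c,\varepsilon c_c)$, with $A_p,A_c$ invertible and of disjoint spectra. A common invariant subspace of $A,G$ splits into plant and controller parts. By minimality, if either part is nonzero then both are full. Moreover,

$$\det M(h)=e^{h\,\mathrm{tr}A}\big(1-\varepsilon\psi_p(h)\psi_c(h)\big),\qquad \psi_\bullet(h):=\int_0^hc_\bullet e^{-A_\bullet s}b_\bullet\,ds.$$

Since $\psi_p\psi_c$ is nonconstant, there is a simple zero for a continuum of values of $\varepsilon$. The matrix $F$ is invertible for all but finitely many of them, and (b) applies. □

**Regular patterns.** Lemmas 2–4 are stated under Assumption 1. We write $ww'$ for $w$ followed by $w'$, and $w^m$ for $m$ repetitions.

A pattern is *regular* if its entries are interior to $H$, its matrix is invertible, and the differential of $w\mapsto M(w)$ at it has rank $n^2$. A pattern with interior entries and invertible matrix is regular as soon as a block of consecutive entries is regular. If $w$ is regular, every matrix near $M(w)$ is the matrix of a regular pattern near $w$. Thus

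$$\mathcal S:=\{M(w):w\text{ regular}\}$$

is open and closed under products.

**Lemma 2.** *For $N\ge n^2$, there is a nonzero analytic function $\Theta_N$ on $\mathbb R^N$ such that a pattern of length $N$ with interior entries is regular exactly when $\Theta_N\ne0$. In particular, regular patterns are dense in $H^N$.*

*Proof.* In this proof, entries may be any real numbers $h$ with $M(h)$ invertible. Let $V(w)$ be the span of the matrices $\partial_iM(w)\,M(w)^{-1}$. Then

$$V(ww')=V(w')+\mathrm{Ad}_{M(w')}V(w). \tag{8}$$

Let $r_N$ be the largest value of $\dim V$ at length $N$, with $r_0=0$. It is attained on a dense open set and is nondecreasing in $N$. Choose $N\le n^2$ with $r_{N+1}=r_N$.

If $w$ attains $r_N$, then (8) gives $X(h)\in\mathrm{Ad}_{M(h)}V(w)$ for all $h$. This inclusion passes to any longer pattern ending with $w$, since its space contains $V(w)$. By density, $r_{N'}=r_N$ for all $N'\ge N$.

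Fix such a $w$. By maximality, $V(ww')=\mathrm{Ad}_{M(w')}V(w)$ for all $w'$, and this space contains every $M(h)^{-1}M'(h)$. Let $U$ be the intersection of these spaces over all $w'$. We have $\mathrm{Ad}_{M(h)}U\supset U$, with equality by dimension. Hence $X(h)\in U$, and differentiation gives $[X(h),U]\subset U$. Therefore $U\supset\mathfrak g$ and $r_N=n^2$.

For each length at least $n^2$, take as $\Theta$ the product of $\det M(w)$ and the sum of the squared Jacobian minors of order $n^2$. □

We call a matrix *split* if it has $n$ distinct positive eigenvalues.

**Lemma 3.**

*(a) Arbitrarily near a regular $w$, there is a regular $\tilde w$ such that some power $M(\tilde w)^m$ is diagonalizable with eigenvalues $\rho_1(w)^m,\dots,\rho_n(w)^m$.*

*(b) The index $j$ is a rotation index if and only if $\rho_j=\rho_{j+1}$ for some element of $\mathcal S$.*

*(c) The set $\mathcal S$ contains split matrices. If condition (iii) of Theorem 1 or 2 holds, it holds for a regular pattern with a split matrix.*

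*Proof.* (a) Over $\mathbb R$, $M(w)$ is similar to a direct sum of companion matrices of powers of irreducible polynomials. The roots of each such polynomial lie on one circle centered at zero. Replace it by a nearby real monic polynomial with simple roots on the same circle and arguments in $\pi\mathbb Q$. A suitable power of the resulting matrix is a positive scalar on each block. By regularity, this matrix is some $M(\tilde w)$.

(b) Let $w$ exhibit the rotation index $j$. For $m=n^2$ or $m=n^2+1$, the number $\lambda_j^m$ is non-real. Then $w^m$ exhibits $j$, and so do the nearby regular patterns.

Conversely, (a) gives an element of $\mathcal S$ that is diagonal in some basis, with positive nonincreasing entries and equal entries in positions $j,j+1$. Slightly separate the other entries from these two, and add a small rotation in their plane.

(c) Apply (a) and slightly separate the eigenvalues. For the second claim, note that (iii) is preserved by repetition and by small perturbations. We may thus repeat the pattern $n^2$ times, make it regular by Lemma 2, and proceed in the same way. □

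Call a flag *universal* if every flag is mapped onto it by some element of $\mathcal S$. Images of universal flags under $\mathcal S$ are universal.

**Lemma 4.**

*(a) Let $g\in\mathcal S$ be split, with eigenvectors $v_1,\dots,v_n$ ordered by decreasing eigenvalue. Their flag $f_g$ is universal.*

*(b) If $j<k$, a flag that differs from a universal flag only in $V_j$ is universal.*

*In particular, the flag in (a) remains universal after any permutation of $v_1,\dots,v_k$. For each $j\le k$, every nonzero vector can be sent into $\mathbb Rv_j$ by an element of $\mathcal S$.*

*Proof.* (a) Consider the flags $Lf_g$, with $L$ unit lower triangular in the basis $(v_i)$. They are dense, by LU factorization. They converge to $f_g$ under iteration of $g$, since $g^mLg^{-m}\to I$.

For any flag $f$, the nonempty open set $\mathcal Sf$ contains one of these flags. Its iterates eventually enter $\mathcal S^{-1}f_g$, which is an open neighborhood of $f_g$. Hence $f_g\in\mathcal Sf$.

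(b) By Lemma 3, some $d\in\mathcal S$ is diagonal in a basis with flag $f_0$, with positive nonincreasing entries and $d_j=d_{j+1}$. Any flag differing from $f_0$ only in $V_j$ comes from another basis in which $d$ has the same diagonal form. Separating the entries and applying (a) shows that all these flags are universal.

Now let $f$ be universal, and write $f=gf_0$ with $g\in\mathcal S$. The flags differing from $f$ only in $V_j$ are the images under $g$ of those just considered, so they are universal. The last claims follow by adjacent transpositions. □

From now on, let $M_\alpha(w):=e^{\alpha t(w)}M(w)$ and $\sigma(w):=t(w)-\tau N(w)$. Under concatenation, the first is multiplicative and the second is additive.

**Proof of Theorem 1.** The implication (ii)⇒(i) is immediate.

*(i)⇒(iii).* Let $v$ be a unit dominant eigenvector of a split element of $\mathcal S$. By Lemma 4, every unit vector $z$ is sent into $\mathbb Rv$ by a regular pattern. By regularity, nearby patterns do the same for all vectors near $z$. By compactness of the sphere, there is $c_1>0$ such that every nonzero vector is sent into $\mathbb Rv$ by a regular $w'$ with

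$$|M_\alpha(w')|\le c_1,\qquad \sigma(w')\ge-c_1.$$

Apply (i) from $v$. A long truncation $w''$ satisfies $|M_\alpha(w'')v|<1/c_1$ and $\sigma(w'')>c_1$. After a small perturbation, it has interior entries and an invertible matrix. Append a pattern $w'$ that returns $M(w'')v$ to $\mathbb Rv$. Then $w:=w''w'$ is regular, $\sigma(w)>0$, and $g:=M(w)$ satisfies

$$gv=\mu v,\qquad|\mu|<e^{-\alpha t(w)}.$$

It remains to show that $\rho_k(w)\le|\mu|$. Suppose not, so that $k<n$. By Lemma 3(b), $\rho_k>\rho_{k+1}$ throughout $\mathcal S$. Hence $\chi:=\lambda_1\cdots\lambda_k$ is a continuous, real, nowhere vanishing function on $\mathcal S$. It is the unique eigenvalue of largest modulus of the $k$-th exterior power.

Let $\mathbb R^n=E^+\oplus E^-$ be the spectral splitting of $g$, where $E^+$ corresponds to the first $k$ eigenvalues, and let $\Pi$ project onto $E^+$ along $E^-$. By our supposition, $v\in E^-$. Choose $P\in\mathcal S$ that sends a nonzero vector of $E^+$ into $\mathbb Rv$. Then

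$$\Delta(P):=\det(\Pi P|_{E^+})=0.$$

The determinant takes both signs near any singular matrix. A ball around $P$ contained in $\mathcal S$ therefore contains $P_+$ and $P_-$ with $\Delta(P_+)>0>\Delta(P_-)$. As $m\to\infty$,

$$\chi(g)^{-m}\wedge^k(P_\pm g^m)\to\wedge^k(P_\pm\Pi).$$

The limit has rank one and nonzero eigenvalue $\Delta(P_\pm)$. Thus $\chi(P_+g^m)$ and $\chi(P_-g^m)$ have opposite signs for large $m$. But the segment joining these two matrices lies in $\mathcal S$, where $\chi$ does not vanish. This is a contradiction.

*(iii)⇒(ii).* We first build a regular pattern $p$ whose output samples determine the state. Start with any regular $p$. If some $x\ne0$ produces only zero samples, append a regular pattern that sends $M(p)x$ to a state with $y\ne0$. This is possible because $\mathcal S$ is open and $C_p\ne0$. The space of undetected states loses a dimension, so the procedure ends. The final state along $p$ is then a linear function of the samples.

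Let $c_2:=|M_\alpha(p)|$. By Lemma 3(c), take $w$ in (iii) regular with a split matrix, and let $v_k$ be its $k$-th eigenvector. Given a unit vector $z$, send it into $\mathbb Rv_k$ by Lemma 4, and then repeat $w$. By (5), enough repetitions give a pattern $w_z$ with

$$c_2|M_\alpha(w_z)z|<\tfrac14,\qquad\sigma(pw_z)\ge1.$$

By compactness, finitely many of these patterns, $w_1,\dots,w_r$, ensure that every $z\in\mathbb R^n$ satisfies

$$c_2|M_\alpha(w_j)z|\le\tfrac14|z| \tag{9}$$

for some $j$.

The rule runs $p$, computes the current state $z$ from the samples, runs the first $w_j$ satisfying (9), and restarts. Each cycle multiplies $e^{\alpha t}|x|$ by at most $1/4$ and increases $t_i-\tau i$ by at least one. There are finitely many possible cycles, so their durations, lengths and intermediate gains are bounded. This proves (3). □

**Proof of Theorem 2.** Again, (ii)⇒(i) is immediate. Under (i), $M_\alpha(h_1,\dots,h_i)\to0$. A long truncation $w$ thus has $\sigma(w)>0$ and $\rho_1(w)<e^{-\alpha t(w)}$, which gives (iii).

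Assume (iii), with $w$ regular and its matrix split. Let $\mu_1>\dots>\mu_n>0$ be the eigenvalues of $M_\alpha(w)$. Then $\pi_k:=\mu_1\cdots\mu_k<1$, and so $\mu_j<1$ for $j\ge k$.

For $i=0,\dots,k$, let $\mathcal B_i$ be the ordered eigenbasis with its first $k$ vectors shifted cyclically $i$ times, so that $\mathcal B_k=\mathcal B_0$. By Lemma 4, some pattern $w_i$ maps the flag of $\mathcal B_{i-1}$ onto that of $\mathcal B_i$. Consider

$$W:=w^mw_1\,w^mw_2\cdots w^mw_k.$$

The matrix $M_\alpha(w)$ is diagonal in every $\mathcal B_i$, and $M_\alpha(w_i)$ is upper triangular from $\mathcal B_{i-1}$ to $\mathcal B_i$. Hence $M_\alpha(W)$ is upper triangular in $\mathcal B_0$. Its diagonal entries are $a_j\pi_k^m$ for $j\le k$ and $a_j\mu_j^{km}$ for $j>k$, with $a_j$ independent of $m$. For large $m$, they all have modulus below one, and $\sigma(W)>0$. Repeating $W$ gives (ii).

Finally, let $k=n$ and $M(h_0)z=0$, with $z\ne0$ and $h_0\in H$. Start from a universal flag, and let $j$ be the first index with $z\in V_j$. If $j>1$, replace $V_{j-1}$ by $V_{j-2}+\mathbb Rz$, where $V_0:=0$. The flag remains universal by Lemma 4(b), and repeating this step gives $V_1=\mathbb Rz$.

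Every nonzero vector can thus be sent into $\mathbb Rz$ and then annihilated by $M(h_0)$. Applying this to a vector in the range of the current product lowers the rank of that product. After at most $n$ such steps, the product is zero. □

**Proof of Proposition 2.** Let $L(h)$ be an analytic matrix family. Suppose that $L(h_0)$ preserves a splitting $x=(z,x')$ and, in suitable norms, is an isometry in $z$ and a strict contraction in $x'$. Since $L(h)-L(h_0)=O(\delta)$, there is $c_1>0$ such that, for small $\delta$, the cone $|x'|\le c_1\delta|z|$ is invariant under all $L(h)$, $h\in H$. On this cone,

$$z^+=L(h_0)z+(h-h_0)L'_{zz}z+O(\delta^2|z|), \tag{10}$$

where $L'_{zz}$ is the $z$-block of $L'(h_0)$.

Take $L=\wedge^dM$, with $d=1$ for real $\lambda$ and $d=2$ otherwise. Then $z$ is scalar and $\ln|z^+/z|=d\eta(h-h_0)+O(\delta^2)$. Repeating any pattern $w$ gives

$$\ln\rho_1(w)\ge\eta\big(t(w)-N(w)h_0\big)-N(w)\,O(\delta^2).$$

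Theorem 2(i) yields a pattern with $\rho_1<1$ and $\sigma>0$, so $\tau_{\rm TT}\le h_0+O(\delta^2)$. Constant periods just below $h_0$ give $\tau_{\rm TT}\ge h_0$.

(a) For every pattern, $M(w)$ or $-M(w)$ preserves the convex cone $|x'|\le c_1\delta z$. By the Perron–Frobenius theorem for cones, $M(w)$ has a real eigenvalue of largest modulus. Thus $k=1$.

(b) Take $L=M$ and $z=lx\in\mathbb C$. Then (10) gives

$$\ln|z^+/z|=(h-h_0)(\eta+\mathrm{Re}\,\zeta)+O(\delta^2),\qquad\zeta:=\beta\bar z/(\lambda z).$$

Over three steps, $\zeta$ takes the values $\zeta_0\lambda^{-2j}+O(\delta)$, $j=0,1,2$. The points $\zeta_0\lambda^{-2j}$ are distinct and lie on a circle, so their real parts are not all equal. By compactness, the largest and smallest real parts differ by at least a constant $c_0>0$.

Use the intervals $h_0+\delta(c+a_j/2)$, where $a_j=1$ at the smallest real part, $a_j=-1$ at the largest, and $a_j=0$ at the remaining step. The mean interval is $h_0+c\delta$. The change in $\ln|z|$ is at most

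$$\delta\big(3c(\eta+|\beta|)-c_0/2\big)+O(\delta^2),$$

which is negative for a small fixed $c\in(0,1/2)$ and small $\delta$.

Any nonzero state can be moved to $lx\ne0$ by a regular pattern, and then into the cone by repeating $h_0$. Hence Theorem 1(i) holds with $\alpha=0$ for every $\tau<h_0+c\delta$. □

**Proof of Corollary 1.** Over one interval, the state map of (7) is $M(h)x+o(|x|)$, uniformly in $h\in H$.

Suppose that a rule satisfies (3) locally. Fix $z$ and start from $\varepsilon z$. As $\varepsilon\to0$, the generated sequences have a termwise convergent subsequence, because $H$ is compact. Along the limit sequence, the linearized solution from $z$ satisfies (3) at all transmission times. This gives Theorem 1(i), and it gives Theorem 2(i) if the sequence is fixed.

Conversely, apply the rule built from (9) to (7). In a cycle starting at $x$, it computes $z=M(p)x+o(|x|)$, and the cycle ends at $M(w_j)z+o(|x|)$. For small $x$, each cycle therefore multiplies $e^{\alpha t}|x|$ by at most $1/2$, and (3) follows. For the periodic schedule, linearize the map over one period. □

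Theorem 3 relies on the following test for $k=n$.

**Lemma 5.** *Let Assumption 1 hold, let $m:=2n^2+1$, and let $[h_a,h_b]$ lie in the interior of $H$. Suppose that, on this interval, $M(h)$ is invertible and $M(h)^m$ has a simple eigenvalue $\nu(h)$ that is continuous in $h$. If $\nu$ has strictly the smallest modulus at $h_a$ and strictly the largest at $h_b$, then $k=n$.*

*Proof.* Let $\mathbf 1\in\mathbb R^{n^2}$ be the vector of ones. Choose a small $\xi\in\mathbb R^{n^2}$ such that $\vartheta(h):=\Theta_{n^2}(h\mathbf 1+\xi)$ is not identically zero. Its zeros are isolated. For some small $s$, the functions $\vartheta(h)$ and $\vartheta(h+s)$ therefore have no common zero on $[h_a,h_b]$. The patterns

$$w(h):=\big(h\mathbf 1+\xi,\ (h+s)\mathbf 1+\xi,\ h\big)$$

have invertible matrices and always contain a regular block, so they are regular.

Their matrices are uniformly close to $M(h)^m$. They therefore have a continuous eigenvalue $\tilde\nu(h)$ with the same endpoint properties as $\nu$. If $k<n$, then $\rho_k>\rho_{k+1}$ along this path. The sets $\{|\tilde\nu|\ge\rho_k\}$ and $\{|\tilde\nu|\le\rho_{k+1}\}$ would then partition $[h_a,h_b]$ into two nonempty closed sets, which is impossible. □

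**Proof of Theorem 3.** In Kalman coordinates, all matrices $M(h)$ are block triangular. One diagonal block is the loop formed with the minimal part of the plant. The others are exponentials of fixed Hurwitz matrices. If the minimal part is trivial, then $A_p$ is Hurwitz and the result is immediate. It thus suffices to obtain $M(w)=0$ for a minimal plant.

We use twice that $\det A$ and $c\,\mathrm{adj}(A)b$ cannot both vanish for a minimal scalar triple $(A,b,c)$, since the numerator and the denominator of its transfer function are coprime.

(a) By Lemma 1, choose $K$, $b=B_pv_u$ and $c=v_y^TC_p$ such that $(A_K,b,c)$ is minimal, where $A_K:=A_p+B_pKC_p$. We take $A_c=a$ and

$$G=\begin{pmatrix}\varepsilon B_pKC_p&\varepsilon b\\ \varepsilon c&-\kappa\end{pmatrix}.$$

For $\varepsilon\ne0$, this matrix is obtained with $D_c=\varepsilon K$, $C_c=\varepsilon v_u$, any $E_c$ such that $E_cC_c=-\kappa$, and $B_c=\varepsilon v_y^T-E_cD_c$.

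Let $m:=2(n_p+1)^2+1$. The values of $h$ for which $e^{mA_ph}$ has a negative eigenvalue are isolated. Choose $[h_0,h_b]$ in the interior of $H$ avoiding them. For $a>0$, set $\kappa:=a/(1-e^{-ah_0})$. At $\varepsilon=0$,

$$M(h)=\mathrm{diag}\big(e^{A_ph},\mu(h)\big),\qquad\mu(h)=\frac{e^{ah_0}-e^{ah}}{e^{ah_0}-1}.$$

Take $a$ outside the spectrum of $A_p$ and so large that $|\mu(h_b)|$ exceeds the spectral radius of $e^{A_ph_b}$. Then take $h_a>h_0$ so close to $h_0$ that $\mu(h_a)$ has strictly the smallest modulus. On $[h_a,h_b]$, the number $\mu^m$ is negative, so it is a simple eigenvalue of $M^m$. The spectral hypotheses of Lemma 5 hold, and $\det M$ has a simple real zero at $h_0$. For small $\varepsilon$, these hypotheses persist, and so does a simple real zero near $h_0$.

We now check Proposition 1(b). The polynomial $\varepsilon\mapsto\det F$ takes the value $(a-\kappa)\det A_K-c\,\mathrm{adj}(A_K)b$ at $\varepsilon=1$. After rescaling $v_u$ if necessary, this value is nonzero. Hence $F$ is invertible for all small $\varepsilon\ne0$.

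A common invariant subspace of $A$ and $G$ has the form $U\times\{0\}$ or $U\times\mathbb C$, with $U$ invariant under $A_K$. In the first case $cU=0$, so $U=0$ by observability. In the second case $b\in U$, so $U=\mathbb C^{n_p}$ by controllability. Thus Assumption 1 holds. Lemma 5 gives $k=n$, and Theorem 2 gives a pattern with $M(w)=0$.

(b) By Lemma 1 and $C_pB_p\ne0$, choose $b=B_pv_u$ and $c=v_y^TC_p$ such that $(A_p,b,c)$ is minimal and $cb=1$. Take

$$D_c=-\kappa v_uv_y^T,\qquad H=[1/(2\kappa),\,4/\kappa].$$

For large $\kappa$, we have $\det F=\det A_p-\kappa c\,\mathrm{adj}(A_p)b\ne0$, so Proposition 1(a) applies.

As $\kappa\to\infty$, $M(s/\kappa)\to I-s\,bc$ uniformly for $s\in[1/2,4]$. The limit has the eigenvalue $1-s$, and all its other eigenvalues equal one. For large $\kappa$, Lemma 5 therefore applies with $h_a=3/(2\kappa)$ and $h_b=3/\kappa$. Moreover, $\det M$ changes sign between $1/(2\kappa)$ and $3/(2\kappa)$. Theorem 2 gives a pattern with $M(w)=0$. □

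## References

[1] M. Abdelrahim, R. Postoyan, J. Daafouz and D. Nešić, "Stabilization of nonlinear systems using event-triggered output feedback controllers," *IEEE Trans. Autom. Control*, vol. 61, 2016 (arXiv, 2014).

[2] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[3] M. C. F. Donkers and W. P. M. H. Heemels, "Output-based event-triggered control with guaranteed $\mathcal L_\infty$-gain and improved and decentralized event-triggering," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] D. Nešić, A. R. Teel and D. Carnevale, "Explicit computation of the sampling period in emulation of controllers for nonlinear sampled-data systems," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[5] V. S. Dolk, D. P. Borgers and W. P. M. H. Heemels, "Output-based and decentralized dynamic event-triggered control with guaranteed $\mathcal L_p$-gain performance and Zeno-freeness," *IEEE Trans. Autom. Control*, vol. 62, 2017.

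[6] M. Abdelrahim, R. Postoyan, J. Daafouz, D. Nešić and W. P. M. H. Heemels, "Co-design of output feedback laws and event-triggering conditions for the $\mathcal L_2$-stabilization of linear systems," *Automatica*, vol. 87, 2018.

[7] G. de A. Gleizer, K. Madnani and M. Mazo Jr., "Self-triggered control for near-maximal average inter-sample time," arXiv:2105.03110, 2021.

[8] D. P. Stanford and J. M. Urbano, "Some convergence properties of matrix sets," *SIAM J. Matrix Anal. Appl.*, vol. 15, 1994.

[9] R. M. Jungers and P. Mason, "On feedback stabilization of linear switched systems via switching signal control," *SIAM J. Control Optim.*, vol. 55, 2017.

[10] J. Bochi and I. D. Morris, "Continuity properties of the lower spectral radius," *Proc. London Math. Soc.*, vol. 110, 2015.

[11] F. Colonius and W. Kliemann, *The Dynamics of Control*. Birkhäuser, 2000.

[12] F. Wirth, "Dynamics of time-varying discrete-time linear systems: spectral theory and the projected system," *SIAM J. Control Optim.*, vol. 36, 1998.

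[13] L. A. B. San Martin and P. A. Tonelli, "Semigroup actions on homogeneous spaces," *Semigroup Forum*, vol. 50, 1995.

[14] B. Jakubczyk and E. D. Sontag, "Controllability of nonlinear discrete-time systems: a Lie-algebraic approach," *SIAM J. Control Optim.*, vol. 28, 1990.

[15] C. I. Byrnes and B. D. O. Anderson, "Output feedback and generic stabilizability," *SIAM J. Control Optim.*, vol. 22, 1984.

[16] Z. Artstein and G. Weiss, "State nullification by memoryless output feedback," *Math. Control Signals Systems*, vol. 17, 2005.

[17] K.-K. Zhang and E. Fridman, "Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems," arXiv:2610.38417, 2026.

[18] F. M. Brasch and J. B. Pearson, "Pole placement using dynamic compensators," *IEEE Trans. Autom. Control*, vol. 15, 1970.

[19] W. M. Wonham, *Linear Multivariable Control: A Geometric Approach*, 3rd ed. Springer, 1985.

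[20] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, 1992.
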